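# Superlinear Convergence from Scaled Gradient Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled sign gradient descent sees only the signs and the $\ell_1$-norm of each gradient. Li, Lin, Li, Hong and Chen proved that it converges linearly, with factor $1-\mu/L$, for strongly convex and Polyak–Łojasiewicz (PL) objectives. This paper shows that the same messages support superlinear convergence. Under the same assumptions, a deterministic method keeps the linear rate up to an arbitrarily small loss in the exponent, and for almost every linear perturbation of the objective its error after $k$ queries is $k^{-\Omega(k)}$. This order is optimal. A second result is nonasymptotic: at a cost polynomial in the dimension and in $\log(L/\mu)$, the constant $L$ can be replaced by the distance of the objective from the quadratics. With a Lipschitz Hessian, the dependence on the accuracy falls from $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$ in the PL case, and from $\varepsilon^{-2}$ to $\tilde O(\varepsilon^{-3/2})$ in the general nonconvex case.

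## I. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is differentiable, bounded below and possibly nonconvex. Sign-based methods reduce communication by sending one sign per gradient coordinate [2]. In the scaled variant, a *query* at $x$ returns
$$s=\operatorname{sign}(\nabla f(x)),\qquad G=\|\nabla f(x)\|_1, \tag{1}$$
and scaled signGD moves to $x-\alpha Gs$.

The main theorem of Li et al. [1, Theorem 1] concerns objectives that are $L$-smooth in the maximum norm. With its best learning rate, $\alpha=1/L$, it gives
$$f(x_k)-f^*\le\Big(1-\frac\mu L\Big)^k(f(x_0)-f^*),\qquad \min_{l\le k}\|\nabla f(x_l)\|_1^2\le\frac{2L(f(x_0)-f^*)}{k+1}. \tag{2}$$
The first bound requires strong convexity or the PL inequality.

A weighted form of the linear rate appears in [3, Appendix C], and the underlying geometry is studied in [4]. Later work retains linear rates for face-aware and inertial variants [5], allows nonuniform smoothness [6], and proves matching lower bounds for constant-step signSGD [7]. Box splitting converges linearly from signs alone under sign consistency or weighted diagonal dominance [8]. To my knowledge, no superlinear rate is known for the oracle (1).

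Function values, comparisons and directional signs also give partial first-order information [9]–[11]. Those oracles let a method probe any direction it chooses. The oracle (1) chooses the direction itself, and it need not determine the gradient locally. For example, all linear functions whose coefficients are positive and sum to one give identical answers.

**Contributions.** First, under the assumptions of [1], a rate $k^{-\Omega(k)}$ is proved for almost every linear perturbation of $f$ (Theorem 1). Neither this order (Proposition 1) nor the qualifier "almost every" (Example 3) can be improved.

Second, a method is given that satisfies both bounds in (2) exactly, and that also satisfies bounds in which $L$ enters only through logarithms (Theorem 2).

Both results use one device. Each message is a linear measurement of the gradient field, so old messages can certify descent at new points. The method queries only when they cannot. Querying only under uncertainty is the idea behind KWIK learning [12] and is related to lazy conditional gradients [13]. The determinant argument that counts the queries is the standard one for the eluder dimension [14]. The almost-everywhere statement uses a form of Dorronsoro's theorem [15].

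**Notations.** Write $V(x)=f(x)-f^*$ and $Q(c,r)=\{x:\|x-c\|_\infty\le r\}$. For a map $P:Q\to\mathbb R^d$, let $\|P\|_Q=\sup_{x\in Q}\|P(x)\|_1$. The polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $p$ form a space $\mathcal P$ of dimension $n=d\binom{d+p}{p}$. The *tilt* of $f$ by $b\in\mathbb R^d$ is $f_b(x)=f(x)-b^\top x$.

## II. Counterexamples to Superlinear Convergence

The following examples show that a superlinear theorem needs a new method, must use the scalar $G$, and must exclude some objectives.

**Example 1 (scaled signGD).** Let $f(x)=\frac a4(x_1+x_2)^2+\frac14(x_1-x_2)^2$ with $a>2$, so that $L=2a$. Put $w=(x_1-x_2)/2$. Each step multiplies $w$ by $1$, $1-\alpha$ or $1-2\alpha$. Hence every $\alpha\in(0,2/L)$ gives
$$V(x_k)\ge(1-2/a)^{2k}w_0^2 .$$
A tilt only translates this function and adds a constant. The method is therefore no faster than linear for almost every tilt.

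**Example 2 (signs without the scalar).** Let $f_b(x)=x^2/2-bx$ with $b\in[0,1]$. After $k$ sign queries, a deterministic method has at most $3^k$ possible outputs. Its error in $x$ is thus at most $4^{-k}$ only on a set of $b$ of measure at most $2(3/4)^k$. By the Borel–Cantelli lemma, it is no faster than linear for almost every $b$. The sharp worst-case bound is [8, Theorem 2.10].

**Example 3 (exceptional objectives).** This is a resisting oracle in the style of [16]. Let $d=1$, where (1) reveals $f'(x)$. Maintain an interval $[c-r,c+r]$ on which $f'(x)=x-c$, starting from $f'(x)=x$ and $r=1$.

Given a query, choose $c'=c\pm r/4$ on the side of $c$ away from it. Redefine $f'(x)=x-c'$ on $[c'-r/8,c'+r/8]$, interpolate linearly to the old endpoints, and then answer. All slopes stay in $[7/9,7/5]$, and earlier answers are unchanged. The $k$-th query is at distance at least $8^{-k}$ from the minimizer of the limit function. Counting outputs as additional queries, no deterministic method is superlinear on every smooth strongly convex function.

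## III. Superlinear Rate of Lazy Scaled SignGD

The first two assumptions are those of [1].

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

**Assumption 2.** $\|\nabla f(x)\|_1^2\ge2\mu V(x)$ for all $x$, where $0<\mu\le L$. Write $\kappa=L/\mu$.

Assumption 2 holds when $f$ is $\mu$-strongly convex in the maximum norm. Assumption 1 gives $f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|_\infty^2$, and hence
$$f(x-Gs/L)\le f(x)-\frac{G^2}{2L},\qquad G^2\le2LV(x). \tag{3}$$

The basic routine looks for a point with $G\le\tau$. It takes a bound $\Delta\ge V(x)$ with $\Lambda:=L\Delta/\tau^2\ge1$, a radius $0<r\le8\Delta/\tau$, a number $K\ge1$, and a positive integer $T$ such that
$$(1+K^2)^T>(81TK\Lambda)^{2n}. \tag{4}$$

> **Algorithm 1: Lazy scaled signGD**
>
> **Input:** $x,\Delta,\tau,r,K,T$. Set $\eta=\tau/(8K\sqrt T)$ and $B=10\Lambda\tau$.
>
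> 1. *Open a cube.* Set $Q=Q(x,r)$ and $\mathcal C=\{P\in\mathcal P:\|P\|_Q\le B\}$.
> 2. *Query.* Obtain $(s,G)$ at $x$. Remove from $\mathcal C$ every $P$ with $|s^\top P(x)-G|>\eta$. Set $x\leftarrow x-Gs/L$. If $G\le\tau$, return $x$.
> 3. *Free moves.* While $x\in Q$ and some $v\in[-1,1]^d$ satisfies $v^\top P(x)\ge\tau/2$ for all $P\in\mathcal C$, set $x\leftarrow x-\frac{\tau}{4L}v$.
> 4. If $x\in Q$, go to step 2. Otherwise go to step 1.

Two choices of parameters are used.

- A *standard call* has $K=1$ and $T=T(\Lambda)$, the least positive integer satisfying (4). Then $T(\Lambda)=O(n\log(2n\Lambda))$.
- A *fast call* has $K=162n\Lambda$, $T=2n$ and $r=8\Delta/\tau$. The right side of (4) is then $K^{4n}$, so (4) holds, and
$$\eta=\frac{\tau}{c_0n^{3/2}\Lambda},\qquad c_0=1296\sqrt2. \tag{5}$$

All proofs are in the Appendix.

### A. The Setting Without Further Assumptions

Take $p=1$, so that $n=d(d+1)$, and put $\gamma=1/(2d+5)$. The next method alternates ordinary steps with trials whose success can be checked from $G$.

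> **Algorithm 2: Scaled signGD with lazy trials**
>
> **Input:** a starting point, $L$, $\mu$, and an integer $m\ge1$. For $j=1,2,\dots$:
>
> 1. Take $m$ steps of scaled signGD with $\alpha=1/L$, reaching $z_j$.
> 2. Query $z_j$, obtaining the scalar $G_j$. Stop if $G_j=0$.
> 3. Make a fast call from $z_j$, reusing that query as its first, with $\Delta_j=G_j^2/(2\mu)$ and $\tau_j=G_j/\sqrt{2\kappa j^\gamma}$. Thus $\Lambda_j=\kappa^2j^\gamma$.
> 4. Abandon the call if it would open a second cube, exceed $2n$ queries, or exceed $32\Lambda_j$ free moves. Continue from its output if it returns, and from $z_j$ otherwise.

Let $y_k$ be the current point after $k$ queries. During trial $j$ the current point is $z_j$.

**Theorem 1.** *Let $f$ satisfy Assumption 1. There is a Lebesgue-null set $E\subset\mathbb R^d$, depending only on $f$, with the following property. If $f_b$ satisfies Assumption 2, then Algorithm 2 applied to $f_b$ from any starting point satisfies:*

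1. *For all $k$,*
$$f_b(y_k)-f_b^*\le\Big(1-\frac\mu L\Big)^{km/(m+2n)}(f_b(y_0)-f_b^*).$$
2. *If $b\notin E$, then*
$$\limsup_{k\to\infty}\frac{\ln(f_b(y_k)-f_b^*)}{k\ln k}\le-\frac{1}{(m+2n)(2d+5)}.$$

*In particular, if $f$ is $\mu$-strongly convex in the maximum norm, statement 1 holds for every $b$ and statement 2 for almost every $b$.*

**Remark 1.** For large $m$, the exponent in statement 1 is arbitrarily close to that in (2). With $m=2n$, statement 2 says that accuracy $\varepsilon$ eventually costs
$$O\Big(d^3\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)$$
queries, with a constant independent of $\kappa$. The onset of this regime depends on the instance.

The order $k\ln k$ is optimal even for $d=1$, where a query reveals the derivative.

**Proposition 1.** *Let $d=1$. For every method, possibly randomized and informed of $b$, there is a $2$-smooth, $\frac23$-strongly convex $f$ with the following property. For almost every $b$, almost surely, the output $y_k$ after $k$ queries satisfies $f_b(y_k)-f_b^*\ge k^{-13k}$ for all large $k$.*

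### B. The Nonasymptotic Setting

Finite-time bounds depend on how well polynomials approximate the gradient.

**Assumption 3.** There are $M\ge0$ and $\nu\ge1$ such that, on every cube $Q=Q(c,r)$, some $P\in\mathcal P$ satisfies $\|\nabla f-P\|_Q\le Mr^\nu$.

This excludes no objective, since Assumption 1 implies it with $\nu=1$ and $M=L$. Better parameters are often available:

- If $\nabla f(x)-Ax$ is $M$-Lipschitz from $\ell_\infty$ to $\ell_1$ for some unknown matrix $A$, take $p=\nu=1$.
- If the Hessian is Lipschitz, take $p=1$ and $\nu=2$.
- If the $q$-th derivative of $f$ is Lipschitz, take $p=q-1$ and $\nu=q$.

**Theorem 2.** *Let Assumptions 1 and 3 hold with known constants, and let $\Delta\ge V(x_0)$ be given. In each case below, successive calls of Algorithm 1 produce query points satisfying*
$$f(x_{k+1})\le f(x_k)-\frac1{2L}\|\nabla f(x_k)\|_1^2. \tag{6}$$
*Hence the bounds (2) hold for these points, the first under Assumption 2. Moreover:*

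1. *Under Assumption 2, if $\nu=1$ and $0<\varepsilon<\Delta$, a point with $V\le\varepsilon$ is found within*
$$\Big(T+64\,T^{3/2}\frac M\mu\Big)\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil$$
*queries, where $T=T(\kappa)$.*
2. *Under Assumption 2, if $\nu>1$ and $0<\varepsilon<\Delta$, such a point is found within*
$$O_\nu\Big(T^{1+\frac1{2\nu}}\chi(\Delta)+T\log(2n\kappa)+n\log\log\frac{4\Delta}\varepsilon\Big)$$
*queries, where $T=T(\kappa)$ and $\chi(\Delta)=\big(M\Delta^{(\nu-1)/2}\mu^{-(\nu+1)/2}\big)^{1/\nu}$.*
3. *Without Assumption 2, if $0<\varepsilon\le\sqrt{L\Delta}$, a point with $\|\nabla f\|_1\le\varepsilon$ is queried within*
$$T+64\,T^{1+\frac1{2\nu}}M^{1/\nu}\Delta\,\varepsilon^{-1-1/\nu}$$
*queries, where $T=T(L\Delta/\varepsilon^2)$.*

*If $M=0$, then $2n$ queries suffice in all three cases.*

**Remark 2.** In Example 1, twelve queries reach any accuracy, whatever the value of $a$. For a Lipschitz Hessian, statement 2 reads
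$$\tilde O\big(d^{5/2}M^{1/2}\Delta^{1/4}\mu^{-3/4}+d^2\big)+O\big(d^2\log\log(4\Delta/\varepsilon)\big),$$
where $\tilde O$ hides powers of $\log(2d\kappa)$. This covers both test problems of [1]. The quantity $M^{1/2}\Delta^{1/4}\mu^{-3/4}$ also governs the cubic Newton method on PL functions [17]. The exponent $1+1/\nu$ in statement 3 is that of tensor methods [18]. Those methods evaluate higher derivatives, whereas Algorithm 1 sees only (1).

**Remark 3.** The results count queries, that is, gradient evaluations and communication rounds. They do not reduce arithmetic: a call may make $32\Lambda$ free moves, each requiring a convex program. As in [1], the scalar $G$ is an exact real number. When $\nu=1$ and $M$ is comparable to $L$, Theorem 2 gives nothing beyond (2).

## IV. Conclusion

The scalar that scaled signGD uses as a step length is also a measurement of the gradient field. Retaining these measurements gives the optimal order $k^{-\Theta(k)}$ for almost every tilt of a smooth strongly convex objective. It also gives higher-order rates for smoother objectives. The powers of $d$ are not claimed to be optimal, and stochastic gradients are not treated.

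## Appendix

### A. Analysis of One Cube

**Lemma 1.** *Let Assumption 1 hold. Suppose Algorithm 1 opens a cube $Q$ at a point $c$ with $V(c)\le\Delta$, and that $\|\nabla f-P^*\|_Q\le\eta$ for some $P^*\in\mathcal P$. Until it returns or opens another cube, no move increases $f$, and it makes at most $T$ queries and $32\Lambda$ free moves. If it opens another cube, $f$ has decreased by more than $r\tau/8$. In particular, a fast call returns without opening a second cube.*

*Proof.* By (3) and $\eta\le\tau/8$,
$$\|P^*\|_Q\le\sqrt{2L\Delta}+Lr+\eta\le\tau\big(\sqrt{2\Lambda}+8\Lambda+\tfrac18\big)\le B.$$
Every query is made in $Q$ and satisfies $s^\top\nabla f(x)=G$. Hence $P^*$ belongs to $\mathcal C$ throughout.

*Descent.* A free move has $v^\top\nabla f(x)\ge\tau/2-\eta\ge\tau/4$. With $h=\tau/(4L)$, it decreases $f$ by at least
$$\frac{h\tau}4-\frac{Lh^2}2=\frac{h\tau}8=\frac{\tau^2}{32L}.$$
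So there are at most $32\Lambda$ free moves. By (3), the move in step 2 decreases $f$ by at least $G/2$ times its length.

Every move except a returning one therefore gains at least $\tau/8$ times its $\ell_\infty$-length. Leaving $Q$ without returning gains more than $r\tau/8$. In a fast call this amount equals $\Delta$, which is impossible.

*Number of queries.* Suppose that $T$ queries $x_1,\dots,x_T$ in this cube all return scalars larger than $\tau$. Let $s_j$ be their sign vectors, and define $\psi_j(P)=s_j^\top P(x_j)$.

Just before query $j$, the set $\mathcal C$ contains some $P_j$ with $\|P_j(x_j)\|_1<\tau/2$. For $j=1$, take $P_1=0$. For $j>1$, no free move was available at $x_j$. Since $\mathcal C$ is nonempty, compact and convex, the minimax theorem gives
$$\min_{P\in\mathcal C}\|P(x_j)\|_1=\max_{\|v\|_\infty\le1}\ \min_{P\in\mathcal C}v^\top P(x_j)<\frac\tau2 .$$
The differences $D_j=P^*-P_j$ then satisfy
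$$\|D_j\|_Q\le2B,\qquad|\psi_i(D_j)|\le2\eta\quad(i<j),\qquad\psi_j(D_j)\ge\tau-\eta-\frac\tau2\ge\frac\tau4. \tag{7}$$

By John's theorem, the $n$-dimensional space $\mathcal P$ has a Euclidean norm $|\cdot|$ with $\|P\|_Q\le|P|\le\sqrt n\,\|P\|_Q$. In an orthonormal basis, each $\psi_j$ is a vector of length at most one. Put
$$\lambda=\frac{\eta^2}{nB^2},\qquad W_j=\lambda I+\sum_{i\le j}\psi_i\psi_i^\top .$$
By (7), $D_j^\top W_{j-1}D_j\le4\eta^2j\le4\eta^2T$. The Cauchy–Schwarz inequality now gives
$$\psi_j^\top W_{j-1}^{-1}\psi_j\ge\frac{(\tau/4)^2}{4\eta^2T}=K^2,$$
so $\det W_j\ge(1+K^2)\det W_{j-1}$. On the other hand, $\operatorname{tr}W_T\le n\lambda+T$. Therefore
$$(1+K^2)^T\le\frac{\det W_T}{\lambda^n}\le\Big(1+\frac{TB^2}{\eta^2}\Big)^n=(1+6400\,T^2K^2\Lambda^2)^n\le(81TK\Lambda)^{2n}.$$
This contradicts (4). ∎

### B. Proof of Theorem 1

For a Lipschitz map $g:\mathbb R^d\to\mathbb R^d$, define
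$$\beta_l(x)=2^l\min_{P\text{ affine}}\|g-P\|_{Q(x,2^{-l})}.$$
The next lemma is a known consequence of Dorronsoro's theorem [15]. A proof is included for completeness.

**Lemma 2.** *For almost every $x$, $\sum_{l\ge0}\beta_l(x)^{d+2}<\infty$.*

*Proof.* The claim is local, so after multiplying by a cutoff we may assume that $g$ has compact support. Let $H_r$ be the Jacobian of $g$ convolved with the Gaussian density of covariance $r^2I$. For $h\in[-1,1]^d$, put
$$R_r(x,h)=\frac{g(x+rh)-g(x)}r-H_r(x)h .$$
The Fourier transform of $R_r$ in $x$ is
$$r^{-1}\big(e^{ir\xi^\top h}-1-ir\xi^\top h\,e^{-r^2|\xi|^2/2}\big)\hat g(\xi).$$
The bracket has modulus at most $C\min\{r^2|\xi|^2,1\}$. Apply Plancherel's theorem and sum over $r=2^{-l}$:
$$\sum_r\iint|R_r(x,h)|^2\,dh\,dx\le C\int|\hat g|^2\sum_r\min\{r^2|\xi|^4,r^{-2}\}\,d\xi\le C'\int|\xi|^2|\hat g|^2\,d\xi<\infty .$$
Thus $\sum_r\int|R_r(x,h)|^2dh$ is finite for almost every $x$.

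The maps $R_r(x,\cdot)$ vanish at zero and have a common Lipschitz constant. If the maximum modulus of one of them is $a$, its modulus is at least $a/2$ on a subset of $[-1,1]^d$ of volume at least $ca^d$. Hence $a^{d+2}\le C\int|R_r(x,h)|^2dh$. Since $\beta_l(x)\le\sqrt d\,a$ for $r=2^{-l}$, the lemma follows. ∎

Apply Lemma 2 to $g=\nabla f$, and let $Z$ be the exceptional null set. Put $E=\nabla f(Z)$, which is null because $\nabla f$ is Lipschitz. Tilting does not change the numbers $\beta_l$. In the rest of the proof, $V=f_b-f_b^*$.

*Statement 1.* Suppose trial $j$ returns. Its last query has scalar at most $\tau_j$, and its last move does not increase $f_b$. By Assumption 2 and (3), its output $z$ satisfies
$$V(z)\le\frac{\tau_j^2}{2\mu}=\frac{G_j^2}{4Lj^\gamma}\le j^{-\gamma}V(z_j). \tag{8}$$
This holds whether or not the hypothesis of Lemma 1 was met. An abandoned trial leaves the current point unchanged.

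At least $km/(m+2n)$ of the first $k$ queries belong to ordinary steps. Each such step multiplies $V$ by at most $1-1/\kappa$. This proves statement 1.

*Statement 2.* Assume $G_j>0$ for all $j$, since otherwise a minimizer has been found. Constants below may depend on the instance and on $m$, but not on the round.

Let $\zeta=1-1/(2\kappa)$, so that $V(z_{j+1})\le\zeta V(z_j)$. The radius of trial $j$ is $r_j=4G_j\sqrt{2\kappa j^\gamma}/\mu$. Since $2\mu V(z_j)\le G_j^2\le2LV(z_j)$,
$$\frac{r_i}{r_j}\le\sqrt\kappa\,(i/j)^{\gamma/2}\zeta^{(i-j)/2}\qquad(i\ge j). \tag{9}$$
Also,
$$\|z_{j+1}-z_j\|_\infty\le r_j+\tau_j/L+m\sqrt{2V(z_j)/L}\le Cr_j .$$
Using $i/j\le1+i-j$ and summing (9), we find that $z_j$ converges to a point $x^*$, and that
$$Q(z_j,r_j)\subset Q(x^*,C_1r_j).$$
Since $G_j\to0$, we have $\nabla f(x^*)=b$. As $b\notin E$, it follows that $x^*\notin Z$.

Define the integer $l_j$ by $2^{-l_j-1}<C_1r_j\le2^{-l_j}$. It is nonnegative for all but finitely many $j$. By (5), the tolerance $\eta_j$ of trial $j$ satisfies
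$$\frac{\eta_j}{r_j}=\frac{L}{8c_0n^{3/2}\Lambda_j^2}=c_1j^{-2\gamma}.$$
By Lemma 1, the trial returns whenever $2^{-l_j}\beta_{l_j}(x^*)\le\eta_j$. An abandoned trial with $j\le J$ therefore has
$$\beta_{l_j}(x^*)\ge c_2J^{-2\gamma}.$$

Because $x^*\notin Z$, only $O(J^{2\gamma(d+2)})$ indices $l\ge0$ have $\beta_l(x^*)$ this large. If $j<i\le J$ and $l_i=l_j$, then $r_i/r_j\ge1/2$, so (9) forces $i-j=O(\log J)$. The number of abandoned trials among the first $J$ is thus
$$O\big(J^{(2d+4)/(2d+5)}\log J\big)=o(J).$$

So $S=J-o(J)$ of these trials return. By (8), the error after round $J$ is at most
$$(S!)^{-\gamma}V(y_0)=\exp\big(-(\gamma-o(1))J\ln J\big).$$
At least $\lfloor k/(m+2n)\rfloor$ rounds are completed within $k$ queries. This proves statement 2. ∎

### C. Proof of Proposition 1

Let $\mathcal D_j$ be the family of closed dyadic intervals of length $2^{-j}$, and let $h_I(t)=\operatorname{dist}(t,\mathbb R\setminus I)$. With independent coefficients $\xi_I$ uniform on $[-1,1]$, define
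$$u(t)=t+\sum_{j\ge1}\frac1{4j^2}\sum_{I\in\mathcal D_j}\xi_Ih_I(t).$$
All difference quotients of $u$ lie in $[1/2,3/2]$. Hence $f'=u^{-1}$ defines a $2$-smooth, $\frac23$-strongly convex function, and the minimizer of $f_b$ is $u(b)$.

Let $I_j\in\mathcal D_j$ contain $b$. By the Borel–Cantelli lemma, almost every $b$ has a constant $c_b>0$ such that $h_{I_j}(b)\ge c_bj^{-2}2^{-j}$ for all $j$. Fix such a $b$. Condition on the method's random seed and on all coefficients other than $\xi_j:=\xi_{I_j}$, $j\ge1$.

Outside the interior of $I_{j+1}$, the map $u$ is determined by $\xi_1,\dots,\xi_j$. These coefficients therefore determine the interval $u(I_{j+1})$ and the answer to every query outside it. For the queries $x_0,x_1,\dots$, set
$$J_0=0,\qquad J_{k+1}=\min\{j>J_k:x_k\notin u(I_{j+1})\}.$$
By induction, $J_k\ge k$ is a stopping time for the sequence $(\xi_j)$, and both $x_k$ and $y_k$ are determined by $\xi_1,\dots,\xi_{J_k}$.

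Condition on these coefficients and put $j=J_k+1$. The value $u(b)$ contains the independent summand $\xi_jh_{I_j}(b)/(4j^2)$, so its conditional density is at most $2j^42^j/c_b$. In particular, almost surely $x_k\ne u(b)$ and $J_{k+1}<\infty$. Moreover,
$$\min\{|x_k-u(b)|,\ |y_k-u(b)|\}>j^{-6}2^{-j} \tag{10}$$
fails with conditional probability at most $8/(c_bj^2)\le8/(c_b(k+1)^2)$. Almost surely, (10) holds for all large $k$.

The interval $u(I_l)$ contains $u(b)$ and has length at most $\frac32\,2^{-l}$. Thus (10) gives
$$J_{k+1}\le J_k+6\log_2(J_k+1)+2,$$
and hence $J_k\le(6+o(1))k\log_2k$. Using (10) again,
$$f_b(y_k)-f_b^*\ge\tfrac13|y_k-u(b)|^2\ge k^{-(12+o(1))k}.$$
By Fubini's theorem, some fixed choice of the coefficients has this property for almost every $b$ and almost every seed. ∎

### D. Proof of Theorem 2

Every call below has $Mr^\nu\le\eta$, so Lemma 1 applies inductively to each cube. Between consecutive queries there is one scaled sign step, followed by moves that do not increase $f$. Hence (3) gives (6). Summing (6), or combining it with Assumption 2, gives (2).

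If $M=0$, make one fast call, with $\tau=\sqrt{\mu\varepsilon}$ in statements 1 and 2 and $\tau=\varepsilon$ in statement 3. Assume from now on that $M>0$.

In a standard call, take $r=\min\{8\Delta/\tau,(\eta/M)^{1/\nu}\}$. Each cube other than the last decreases $f$ by more than $r\tau/8$, so at most $\lceil8\Delta/(r\tau)\rceil$ cubes are opened. Since $\eta=\tau/(8\sqrt T)$, the call makes at most
$$T+64\,T^{1+\frac1{2\nu}}M^{1/\nu}\Delta\,\tau^{-1-1/\nu} \tag{11}$$
queries.

*Statement 1.* Given a current bound $\delta\ge V(x)$, make a standard call with this bound and $\tau=\sqrt{\mu\delta}$. Then $\Lambda=\kappa$, and the output has $V\le\tau^2/(2\mu)=\delta/2$. By (11), this halving costs at most
$$T+64\,T^{1+\frac1{2\nu}}\chi(\delta) \tag{12}$$
queries. For $\nu=1$ we have $\chi(\delta)=M/\mu$, and $\lceil\log_2(\Delta/\varepsilon)\rceil$ halvings suffice.

*Statement 2.* Define
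$$w(\delta)=8^\nu c_0n^{3/2}\kappa\,\chi(\delta)^\nu,$$
which is proportional to $\delta^{(\nu-1)/2}$. Halve as above until $w(\delta)\le1/2$. The number of halvings is
$$O_\nu\big(\log(2+w(\Delta))\big)=O_\nu\big(\log(2n\kappa)+\chi(\Delta)\big).$$
The values $\chi(\delta)$ decrease geometrically. Summing (12) therefore gives the first two terms of the stated bound.

From then on, put $\theta=w(\delta)^{2/(\nu+3)}$ and make a fast call with $\tau=\sqrt{\mu\theta\delta}$. It has $\Lambda=\kappa/\theta$ and $r=8\sqrt{\delta/(\mu\theta)}$. By (5),
$$\frac{Mr^\nu}{\eta}=w(\delta)\,\theta^{-(\nu+3)/2}=1.$$
By Lemma 1, the call returns within $2n$ queries, and its output has $V\le\theta\delta$. For this new bound,
$$w(\theta\delta)=w(\delta)^{\rho},\qquad\rho=1+\frac{\nu-1}{\nu+3}>1.$$
After $i$ fast calls, the next one thus has $\theta\le2^{-2\rho^i/(\nu+3)}$. Hence $O_\nu(\log\log(4\Delta/\varepsilon))$ fast calls reach $V\le\varepsilon$.

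*Statement 3.* Make one standard call with $\tau=\varepsilon$. Its last query point has gradient norm at most $\varepsilon$, and (11) bounds the number of queries. ∎
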